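\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\Nul}{\mathcal N}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\res}{res}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Point identification of counterfactuals from uplift scores: independent type intensities with unknown distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
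An experiment reveals how likely an individual is to respond to each treatment, but not how these responses are coupled. Uplift scores therefore only bound the probability of counterfactuals. This paper shows that the distribution of the scores over the population determines these probabilities under a nonparametric assumption: the individual probabilities of the response types are proportional to independent random intensities, whose distributions are unknown. First, for any finite number of treatments and outcome values, and under tail and support conditions, we prove that the scores determine the intensities up to a common scale and a constant shift. Binary outcomes require one more condition near zero, which the Dirichlet model satisfies. This gives the exact identified set, which is a single point when the intensities can approach zero. Then, we remove the support conditions when observational data complement the experiment, and we give a consistent estimator. We assume neither monotonicity nor conditional independence of the potential outcomes.
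\end{abstract}

\section{Introduction}
\label{sec:introduction}

A counterfactual question asks how an individual would have responded to an action that was not taken \citep{pearl2009}. A company that called a customer and kept her would like to know whether she would have left without the call. With a binary treatment and a binary outcome there are four response types:
\begin{itemize}
    \item a \emph{sure thing} stays in both cases;
    \item a \emph{persuadable} stays if called and leaves otherwise;
    \item a \emph{do-not-disturb} leaves if called and stays otherwise;
    \item a \emph{lost cause} leaves in both cases.
\end{itemize}
Their proportions are written $\alpha,\beta,\gamma,\delta$. Each customer receives one treatment only, so a randomized experiment gives no more than bounds on these proportions \citep{tian2000}.

Uplift modeling estimates the churn probabilities $S_0(x)$ and $S_1(x)$, without and with the call, of a customer with features $x$. \citet{verhelst2022} turn these scores into narrower bounds. Their \emph{uplift bounds} cannot be improved without a further assumption, and they remain wide unless the features almost determine an outcome. On their telecom data, the proportion of persuadable customers is placed between $0.52\%$ and $4.49\%$, compared with $0\%$ and $4.49\%$ without features. To obtain a single number, they assume that the two potential outcomes are independent given the features.

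The simulation study of that paper suggests another route. It draws the individual probabilities $(\alpha(X),\dots,\delta(X))$ from a Dirichlet distribution. In that model the correlation between the two scores equals the correlation between the two potential outcomes, so the counterfactual distribution can be read from the scatter plot of the scores. This could be an accident of a family with four parameters. However, a Dirichlet vector is obtained by normalizing independent gamma variables, so the model combines a structural assumption, independence, with a parametric one. We show that the parametric assumption can be dropped.

The contributions of this paper are the following:
\begin{itemize}
    \item An identification theorem for any finite set of response types (Theorem~\ref{thm:main}). Suppose that the type probabilities are normalized independent intensities with light tails, and that the scores approach every corner of their range. Then the distribution of the scores determines the intensities up to scale and shift. One additional condition is used for experiments with binary outcomes.
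    \item The exact identified set of the counterfactual distribution. For a binary treatment and outcome, its span is that of the uplift bounds with each intensity in the numerator replaced by its smallest possible value (Equation~\eqref{eq:spans}).
    \item The same conclusion without any support condition when experimental and observational data are combined (Theorem~\ref{thm:split}).
    \item A point estimator that is consistent for any consistent uplift model (Theorem~\ref{thm:estimate}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation} defines the model. Sections~\ref{sec:identification} and~\ref{sec:observational} prove the identification results, and Section~\ref{sec:estimate} presents the estimator. Section~\ref{sec:dirichlet} returns to the Dirichlet model. Section~\ref{sec:conclusion} lists the limitations.

\section{Related work}
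\label{sec:related}

Bounds on counterfactual probabilities go back to \citet{balke1994} and \citet{tian2000}. \citet{ji2023} give valid inference on the sharp bounds in the presence of covariates. Point identification is usually obtained by restricting the coupling of the potential outcomes, through monotonicity \citep{tian2000,hashimoto2026} or comonotonicity \citep{kawakami2026}.

A recent line of work uses heterogeneity instead. \citet{wu2025} assume that the distribution of $Y_1$ given $Y_0$ is the same in several experiments. \citet{shahn2025} replace the experiments by strata of a single study, and argue that this invariance can rarely hold exactly. \citet{braun2026} study a counterfactual map shared by all values of a covariate.

The distribution of the scores under the Dirichlet model is the bivariate beta distribution of \citet{olkin2015}. The work closest to this paper is \citet{verhelst2025}, who estimate counterfactual probabilities by fitting bivariate beta distributions to predicted scores. Normalizing independent variables is a standard way to extend the Dirichlet distribution. \citet{regazzini2003} compute the distribution of the resulting random averages, whereas we study an inverse problem.

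Mathematically, our results belong with the theorems of \citet{kotlarski1967} and \citet{rao1971}, which recover independent variables from their ratios or from linear combinations. \citet{carneiro2003} apply Kotlarski's theorem to potential outcomes, using a factor model and auxiliary measurements. Neither theorem applies directly to the scores, which are ratios of overlapping sums. The binary case amounts to recovering the distributions of four independent points on a line from their configuration up to location and scale. A classical version of this problem treats six or more identically distributed points \citep{prokhorov1965,kagan1973}, and Section~\ref{sec:observational} adapts its method. Section~\ref{sec:identification} works at the boundary of the support, as do \citet{elbers1982} for duration models.

In contrast with the causal results above, the coupling of the potential outcomes is here free to vary from one individual to the next, and no parametric family is imposed.

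\section{Notation}
\label{sec:notation}

Table~\ref{tab:notation} collects the main symbols.

\begin{table}[ht]
\centering
\caption{Main symbols.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$\J$, $v_j$ & Set of response types, signature of type $j$ \\
$\Pi$ & Convex hull of the signatures \\
$\pi_j(x)$, $\theta_j$ & Probability of type $j$ given $X=x$, and in the population \\
$S$ & Vector of scores \\
$W_j$, $\Sigma$ & Intensity of type $j$, sum of all intensities \\
$m_j$ & Floor (essential infimum) of $W_j$ \\
$f[W]$ & $\sum_j f(v_j)W_j$, for an affine function $f$ \\
$\Nul$ & Shifts $t$ such that $\sum_j t_j=0$ and $\sum_j t_jv_j=0$ \\
\bottomrule
\end{tabular}
\end{table}

Each individual has features $X$ and a response type $J$ in a finite set $\J$. We consider $k$ events about the individual's responses, each of which has a probability given $X$ that can be measured in some experiment. The \emph{signature} $v_j\in\{0,1\}^k$ records which of these events occur for type $j$. Types with the same signature are merged. We write
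\[
\pi_j(x)=P(J=j\mid X=x),\qquad \theta_j=\E[\pi_j(X)],\qquad S=S(X)=\sum_j\pi_j(X)v_j .
\]
The distribution of the scores $S$ is identified, and the counterfactual distribution $\theta$ is our target. The signatures are the vertices of their convex hull $\Pi$. We assume $\dim\Pi\ge2$, since otherwise there are at most two types and $\E[S]$ determines $\theta$.

The main example is the \emph{binary design}, a randomized experiment with binary potential outcomes $Y_0,Y_1$. The signature is $(Y_0,Y_1)$, the scores are $S_t(x)=P(Y_t=1\mid X=x)$, and $\Pi$ is the unit square. The probabilities $\alpha,\beta,\gamma,\delta$ belong to the corners $(0,0),(1,0),(0,1),(1,1)$.

\begin{definition}[Intensity model]
\label{def:model}
An \emph{intensity model} is a vector $W=(W_j)_{j\in\J}$ of independent nonnegative random variables such that $\Sigma=\sum_jW_j>0$ almost surely and $\E[\exp(W_j^\varepsilon)]<\infty$ for all $j$ and some $\varepsilon>0$. The population follows this model if $\pi(X)\eqd W/\Sigma$. Two models are \emph{equivalent} if they give the same distribution to $S$.
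\end{definition}

One may think of a multinomial logit model for the response type, in which the utilities $\log W_j$ are unknown functions of the features that vary independently over the population. Gamma intensities with a common scale give the Dirichlet model. In the binary design we write $W=(A,B,C,D)$, so that
\begin{equation}
\label{eq:binary}
S_0=\frac{B+D}{A+B+C+D},\qquad S_1=\frac{C+D}{A+B+C+D}.
\end{equation}

\begin{definition}[Full reach]
The scores have \emph{full reach} if every signature $v_j$ lies in the support of $S$.
\end{definition}

Full reach is a property of the observable distribution, and it implies that no $W_j$ is almost surely zero. It holds if all intensities are unbounded. It also holds if they are all positive with floor zero.

For an affine function $f$ on $\R^k$ we have $f[W]=\Sigma f(S)$. Primes always refer to a second model $W'$. We write $\E[V;\mathcal E]$ for $\E[V\mathbf 1_{\mathcal E}]$.

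\section{Identification of the probability of counterfactuals}
\label{sec:identification}

Multiplying all intensities by a constant does not change the scores. Neither does adding a vector $t\in\Nul$, which keeps the intensities nonnegative when $t\ge-m$. Hence $W'$ is equivalent to $W$ whenever
\begin{equation}
\label{eq:orbit}
W'\eqd\kappa(W+t)\qquad\text{for some }\kappa>0\text{ and }t\in\Nul\text{ with }t\ge-m .
\end{equation}
In this section we prove the converse. We look at individuals whose scores lie near a face of $\Pi$. If they are rare enough, they reveal an intensity directly. Otherwise they reveal ratios of intensities under a reweighted distribution. These ratios suffice on a triangular face, while a square face needs a second-order analysis. Once one intensity is known, the others follow along the edges of $\Pi$.

For a nonnegative variable $A$ that is not almost surely zero, let
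\[
M_A(s)=\E[A^s;A>0],\qquad \lambda_A(s)=\frac{\mathrm d}{\mathrm ds}\log M_A(s).
\]
If $A$ is an intensity, then $\log M_A$ is convex on $(0,\infty)$, is $O(s\log s)$ from above by the tail condition, and is bounded below by an affine function. Since $s\lambda_A(s)\le\log M_A(2s)-\log M_A(s)$, we obtain
\begin{equation}
\label{eq:growth}
\lambda_A\text{ is nondecreasing, and }\lambda_A(s)=O(\log s)\text{ as }s\to\infty .
\end{equation}
We also need the following form of the theorem of \citet{kotlarski1967}.

\begin{lemma}
\label{lem:kotlarski}
Let $A>0$, $B\ge0$, $C\ge0$ be independent with finite means, and likewise $A',B',C'$.
\begin{enumerate}
\item[(a)] If $A\eqd A'$ and $B/A\eqd B'/A'$, then $B\eqd B'$.
\item[(b)] If neither $B$ nor $C$ is almost surely zero and $(B/A,C/A)\eqd(B'/A',C'/A')$, then $(A,B,C)\eqd\kappa(A',B',C')$ for some $\kappa>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
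The function $M_B$ is holomorphic for $0<\operatorname{Re}s<1$ and continuous up to the imaginary axis. By Schwarz reflection, its values on a segment of that axis determine it, and hence determine the distribution of $B$.

For (a), we have $M_B(\ii x)M_A(-\ii x)=M_{B'}(\ii x)M_A(-\ii x)$, and $M_A(-\ii x)\neq0$ for small real $x$.

For (b), note that $P(B>0)=P(B'>0)>0$. So $h_B(x)=M_B(\ii x)/M_{B'}(\ii x)$ is continuous near zero with $h_B(0)=1$, and similarly for $h_A,h_C$. The hypothesis gives $h_B(x)h_C(y)h_A(-x-y)=1$ near zero. Setting one variable to zero gives $h_B(x)=h_C(x)=1/h_A(-x)$, and then $h_B(x+y)=h_B(x)h_B(y)$. As $h_B(-x)=\overline{h_B(x)}$, all three functions equal $\kappa^{\ii x}$ near zero, for some $\kappa>0$.
\end{proof}

\subsection{Faces of finite order}

We identify a face $F$ of $\Pi$ with its set of types. For a proper face, choose an affine function $w$ with $w(v_j)=0$ on $F$ and $0<w(v_j)\le1$ outside $F$. The \emph{order} of $F$ is
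\[
\sigma_F=\sup\{z\ge0:\E[w(S)^{-z}]<\infty\}.
\]
It is zero if $P(w(S)=0)>0$, and we set $\sigma_\Pi=0$. Two choices of $w$ are bounded by multiples of each other on $\Pi$, so the order depends only on $F$ and on the distribution of $S$. The same comparison shows that enlarging a face cannot increase its order.

The next lemma is in the spirit of \citet{breiman1965}. To avoid assuming regular variation, it uses weights inspired by P\'olya peaks \citep{drasin1972}.

\begin{lemma}
\label{lem:face}
Let $W,W'$ be equivalent and let $F$ be a face of finite order $\sigma$. Write $Q=\sum_{j\in F}W_j$ and $S_F=\sum_{j\in F}W_jv_j/Q$. There is $\kappa>0$ such that, for all measurable $\varphi\ge0$,
\[
\E[Q^\sigma\varphi(S_F);Q>0]=\kappa\,\E[Q'^\sigma\varphi(S'_F);Q'>0].
\]
\end{lemma}
\begin{proof}
We may assume that $F$ is proper. Call the left side $I(\varphi)$. It is enough to express $I(\varphi)/I(1)$ in terms of the distribution of $S$, for continuous $\varphi$ on $\Pi$. Let $Z=w[W]$, which is independent of $(W_j)_{j\in F}$. On $\{Q=0\}$ the variable $w(S)=Z/\Sigma$ is bounded away from zero. Since $\sigma<\infty$, it follows that $I(1)>0$.

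If $P(w(S)=0)>0$, then $\sigma=0$ and $I(\varphi)/I(1)=\E[\varphi(S)\mid w(S)=0]$ by independence. Assume now that $Z>0$ almost surely. Let $\sigma_n=\max\{\sigma-1/n,0\}$ and
\[
g_n(x)=\min\{x^{-\sigma-1/n},K_nx^{-\sigma_n}\}.
\]
By the definition of $\sigma$ and monotone convergence, we can choose $K_n$, using only the distribution of $S$, so that $n\le\E[g_n(w(S))]<\infty$. The number $H_n=\E[g_n(Z)]$ is finite, because
\[
\E[Q^{\sigma_n};Q>0]\,\E[Z^{-\sigma_n}]\le\E[w(S)^{-\sigma_n}]<\infty .
\]

Fix $\varepsilon\in(0,1)$. We have $g_n(w(S))\le(\Sigma/Z)^{\sigma+1}$. Thus the events $\{Q=0\}$ and $\{Z>\varepsilon\}$ contribute $O_\varepsilon(1)$ to $\E[g_n(w(S))\varphi(S)]$, uniformly in $n$. The event $\{Z>\varepsilon\}$ also contributes $O_\varepsilon(1)$ to $H_n$.

Since $\log g_n$ is piecewise linear in $\log x$, we have $g_n(Z/\Sigma)=g_n(Z)\Sigma^{y}$ for some random $y\in[\sigma_n,\sigma+1/n]$. Fix the intensities in $F$, with $Q>0$. As $n\to\infty$ and $\varepsilon\to0$, the quantity $\Sigma^y\varphi(S)$ tends to $Q^\sigma\varphi(S_F)$, uniformly over these $y$ and over the values of the other intensities with $Z\le\varepsilon$. It is dominated by a multiple of $(1+Q)^{\sigma+1}$. By independence and dominated convergence,
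\[
\E[g_n(w(S))\varphi(S)]=H_n\big(I(\varphi)+\Delta_{n,\varepsilon}\big)+O_\varepsilon(1),
\qquad\lim_{\varepsilon\to0}\limsup_{n\to\infty}|\Delta_{n,\varepsilon}|=0 .
\]
Taking $\varphi=1$ shows that $H_n\to\infty$. Therefore $\E[g_n(w(S))\varphi(S)]/\E[g_n(w(S))]$ converges to $I(\varphi)/I(1)$.
\end{proof}

Suppose that the scores have full reach and that $F$ is an edge or a triangle of finite order $\sigma$. Then $S_F$ determines the proportions $W_j/Q$. For $i\in F$, let $\widetilde W_i$ be independent of $W$, with distribution proportional to $x^\sigma\mathbf 1_{x>0}P(W_i\in\mathrm dx)$. Apply Lemma~\ref{lem:face} to $(W_i/Q)^\sigma\mathbf 1_{W_i>0}$ times an arbitrary function of the ratios $W_j/W_i$. This gives
\begin{equation}
\label{eq:ratios}
\big(W_j/\widetilde W_i\big)_{j\in F\setminus\{i\}}\eqd\big(W'_j/\widetilde W'_i\big)_{j\in F\setminus\{i\}} .
\end{equation}

\subsection{Edges of infinite order}

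\begin{lemma}
\label{lem:edge}
Let $W,W'$ be equivalent with full reach, and let $\{i,j\}$ be an edge of infinite order. There is $\kappa>0$ such that $\kappa m'-m\in\Nul$ and
\[
W_i-m_i\eqd\kappa(W'_i-m'_i),\qquad W_j-m_j\eqd\kappa(W'_j-m'_j).
\]
\end{lemma}
\begin{proof}
Write $A=W_i$ and $B=W_j$, and call the remaining intensities \emph{outer}. Let $w$ be the affine function attached to the edge. Choose an affine $f$ with $f(v_i)=1$, $f(v_j)=0$ and $f>0$ at the other vertices, which is possible by adding a multiple of $w$. Then $w[W]=Z$ and $f[W]=A+U$, where $Z$ and $U$ depend only on the outer intensities and $0<U\le KZ$ almost surely, for a constant $K$. The observable ratio
\[
R=f(S)/w(S)=(A+U)/Z
\]
has moments of all orders, and it is unbounded by full reach. Let $P_z$ be the probability with density $R^z/\E[R^z]$. Under $P_z$, the variable $B$ keeps its distribution and stays independent of the other intensities. We let $z\to\infty$.

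\emph{The outer intensities tend to their floors.} The essential infimum of $Z$ is $x_0=w[m]$. Since $A/Z\le R\le A/Z+K$, for all $\varepsilon,\eta>0$ the $L^z(P)$ norms satisfy
\[
\|R\mathbf 1_{Z>x_0+\varepsilon}\|_z\le\frac{\|A\|_z}{x_0+\varepsilon}+K,
\qquad
\|R\|_z\ge\frac{\|A\|_z}{x_0+\eta}P(Z<x_0+\eta)^{1/z}.
\]
The upper limit of the quotient of the left sides is at most $(x_0+\eta)\big((x_0+\varepsilon)^{-1}+K/\|A\|_\infty\big)$. As $R$ is unbounded, either $x_0=0$ or $\|A\|_\infty=\infty$. In both cases this bound is less than one for small $\eta$. The $z$-th power of the quotient is $P_z(Z>x_0+\varepsilon)$, which therefore tends to zero.

\emph{The variable $\log A$ concentrates along a sequence.} Since $R$ is unbounded, $R\to\infty$ in $P_z$-probability. When $R>K$ we have $U/A\le K/(R-K)$, so $U/A\to0$. Fix $\varepsilon\in(0,1/4)$, and let $\mu_y$ be the distribution proportional to $x^yP(A\in\mathrm dx)$.

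Given the outer intensities, the $P_z$-distribution of $A$ is proportional to $(x+U)^zP(A\in\mathrm dx)$. It is stochastically smaller than $\mu_z$, because $x/(x+U)$ is increasing. Conditioned further on $A\ge U/\varepsilon$, it is stochastically larger than $\mu_{z/(1+\varepsilon)}$, because $(x+U)^zx^{-z/(1+\varepsilon)}$ is increasing for $x\ge U/\varepsilon$. For $0<h<y$, Markov's inequality and the convexity of $\log M_A$ give
\[
\mu_y\big(\log x>\lambda_A(y+h)+\varepsilon\big)\le e^{-h\varepsilon},
\qquad
\mu_y\big(\log x<\lambda_A(y-h)-\varepsilon\big)\le e^{-h\varepsilon}.
\]
Taking $h=\varepsilon z$, we obtain, with $P_z$-probability tending to one,
\begin{equation}
\label{eq:window}
\lambda_A((1-2\varepsilon)z)-\varepsilon\le\log A\le\lambda_A((1+\varepsilon)z)+\varepsilon .
\end{equation}
The same holds for $W'$. By~\eqref{eq:growth}, the nondecreasing function $\ell=\lambda_A+\lambda_{A'}$ is eventually at most $K_1\log z$, for some $K_1>0$. Hence there are arbitrarily large $z$ with
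\[
\ell((1+\varepsilon)z)-\ell((1-2\varepsilon)z)\le2K_1\log\frac{1+\varepsilon}{1-2\varepsilon},
\]
since otherwise summing along a geometric sequence would contradict that bound. Letting $\varepsilon\to0$ in~\eqref{eq:window}, we find one sequence $z_n\to\infty$ along which both $(A+U)e^{-\lambda_A(z_n)}$ and $(A'+U')e^{-\lambda_{A'}(z_n)}$ tend to one in probability.

\emph{Comparison of the models.} Let $g$ be affine with $g(v_i)=0$. Under $P_{z_n}$,
\[
e^{\lambda_A(z_n)}\,\frac{g(S)}{f(S)}\ \longrightarrow\ g(v_j)(B-m_j)+g[m]\qquad\text{in distribution,}
\]
and likewise for $W'$. The $P_{z_n}$-distribution of $g(S)/f(S)$ is the same in the two models. If $g\ge0$ on $\Pi$ and $g(v_j)=1$, neither limit is almost surely zero. So $\exp(\lambda_A(z_n)-\lambda_{A'}(z_n))$ stays in a compact subset of $(0,\infty)$. Let $\kappa$ be a limit point. For every affine $g$ vanishing at $v_i$,
\[
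g(v_j)(B-m_j)+g[m]\eqd\kappa\big(g(v_j)(B'-m'_j)+g[m']\big).
\]
Comparing essential infima when $g(v_j)\ge0$, and using linearity, gives $g[m]=\kappa g[m']$ for all these $g$. It follows that $B-m_j\eqd\kappa(B'-m'_j)$.

Exchanging $i$ and $j$ gives a constant $\bar\kappa$ with $A-m_i\eqd\bar\kappa(A'-m'_i)$, and $g[m]=\bar\kappa g[m']$ for every affine $g$ vanishing at $v_j$. If $w[m]>0$, the choice $g=w$ gives $\kappa=\bar\kappa$. If $w[m]=0$, the outer floors vanish in both models, and the choice $g=f$ gives $m_i=\bar\kappa m'_i$. Then $A\eqd\bar\kappa A'$, so $\lambda_A-\lambda_{A'}=\log\bar\kappa$ and again $\kappa=\bar\kappa$. Finally, every affine function is the sum of one vanishing at $v_i$ and one vanishing at $v_j$. Hence $\kappa m'-m\in\Nul$.
\end{proof}

\subsection{Square faces}

On an edge, Equation~\eqref{eq:ratios} gives one ratio, which does not separate the numerator from the denominator. We obtain a second reweighting of this ratio from the next term in the expansion near the edge. We use the two-term condition of \citet{hall1982}.

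\begin{definition}[Regular edge]
\label{def:regular}
An edge $\{i,j\}$ is \emph{regular} for $W$ if there is $\rho>0$ such that, for $l\in\{i,j\}$ and $x\downarrow0$,
\[
P(W_l\le x)=K_l\left(\frac{x^{a_l}}{\Gamma(a_l+1)}-e_l\frac{x^{a_l+\rho}}{\Gamma(a_l+\rho+1)}\right)+o(x^{a_l+\rho}),
\]
with $K_l>0$, $a_l>0$ and $e_i+e_j\neq0$.
\end{definition}

A gamma variable has this expansion with $\rho=1$ and $e_l$ equal to its shape times its rate. The condition is imposed on the true model only. We assume no such expansion for the competing model.

\begin{lemma}
\label{lem:square}
Let $W,W'$ be equivalent. Let $F$ be a face of finite order $\tau$ that is an affine image of the unit square, with intensities $A,B,C,D$ placed as in~\eqref{eq:binary}. Assume that these intensities are positive in both models, that the edge of $C$ and $D$ is regular for $W$, and that $\E[B^{-L}]=\infty$ for some $L>0$. Then $A\eqd\kappa A'$ for some $\kappa>0$.
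\end{lemma}
\begin{proof}
In this proof let $Q=A+B$, $Z=C+D$, $\zeta=Z/Q$ and $\xi=(B+D)/Q$. Both $\zeta$ and $\xi$ are functions of $S_F$, and $Q^\tau=(Q+Z)^\tau(1+\zeta)^{-\tau}$. By Lemma~\ref{lem:face}, the functional
\[
\Psi(z;\varphi)=\E[Q^\tau\varphi(\xi)\zeta^{-z};\zeta\le1]
\]
is the same in the two models, up to a factor that depends on neither $z$ nor $\varphi$. Set
\[
\sigma=a_C+a_D,\qquad z_1=\sigma+\rho,\qquad s_0=\tau+\sigma,\qquad s_1=s_0+\rho,
\]
and define
\[
\nu_s(\varphi)=\E[Q^s\varphi(B/Q)],\qquad G_r(z)=\E[D^rZ^{-z}]\quad(r=0,1,\dots).
\]
We will show that the measures $\nu_s$ and $\nu'_s$ are proportional for $s=s_0$ and for $s=s_1$.

\emph{Step 1: expansions in the true model.} As $x\downarrow0$,
\begin{equation}
\label{eq:convolution}
\E[D^r;Z\le x]=p_rx^{\sigma+r}+q_rx^{\sigma+r+\rho}+o(x^{\sigma+r+\rho}),
\end{equation}
where $p_0>0$ and $q_0=-K_CK_D(e_C+e_D)/\Gamma(\sigma+\rho+1)\neq0$. Indeed, integration by parts gives $\E[D^r;D\le x]$ a two-term expansion with exponents $a_D+r$ and $a_D+r+\rho$. The left side of~\eqref{eq:convolution} is the Stieltjes convolution of this function with $P(C\le x)$. Replacing the two factors in turn by their two-term parts changes the convolution by $o(x^{\sigma+r+\rho})$, and the remaining integrals are beta integrals.

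Insert~\eqref{eq:convolution} in $G_r(z)=z\int_0^\infty x^{-z-1}\E[D^r;Z\le x]\dd x$. This shows that $G_r$ extends meromorphically to $0<\operatorname{Re}z<z_1+r$, with at most one pole, which is simple and located at $\sigma+r$.

Call a function \emph{tame} if it continues meromorphically along the real axis up to $z_1$, excluded, and if
\[
\res G=\lim_{z\uparrow z_1}(z_1-z)G(z)
\]
exists and is finite. Each $G_r$ with $r\le\rho$ is tame. Moreover, $\res G_0=z_1q_0\neq0$, and $\res G_r=0$ for $0<r<\rho$.

\emph{Step 2: expansion of $\Psi$ in both models.} In the true model, $\Psi(z;1)$ is finite for $z<\sigma$ and tends to infinity as $z\uparrow\sigma$. The same then holds for $W'$. Let $\varphi$ be smooth, and note that $\xi=B/Q+D/Q$ with $0\le D/Q\le\zeta$. In either model, Taylor's formula gives
\begin{equation}
\label{eq:taylor}
\Psi(z;\varphi)=\sum_{0\le r\le\rho}\Psi_r(z;\varphi)+\big(\text{holomorphic for }\operatorname{Re}z<\sigma+\lfloor\rho\rfloor+1\big),
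\end{equation}
where
\[
\Psi_r(z;\varphi)=\frac1{r!}\E\big[Q^\tau\varphi^{(r)}(B/Q)(D/Q)^r\zeta^{-z};\zeta\le1\big]
\]
is holomorphic for $\operatorname{Re}z<\sigma+r$. The same expectation over $\{\zeta>1\}$ is holomorphic for $\operatorname{Re}z>r$, since there $|(D/Q)^r\zeta^{-z}|\le1$. The sum of the two factorizes by independence. Hence, for $r<\operatorname{Re}z<\sigma+r$,
\begin{equation}
\label{eq:factor}
\Psi_r(z;\varphi)=\frac1{r!}G_r(z)\,\nu_{\tau+z-r}(\varphi^{(r)})+\big(\text{holomorphic for }\operatorname{Re}z>r\big).
\end{equation}
In particular, $\Psi(z;\varphi)=G_0(z)\nu_{\tau+z}(\varphi)+O(1)$ as $z\uparrow\sigma$. So $\Psi(z;\varphi)/\Psi(z;1)$ tends to $\nu_{s_0}(\varphi)/\nu_{s_0}(1)$ in both models, and $\nu_{s_0}$ is proportional to $\nu'_{s_0}$.

\emph{Step 3: the second singularity.} By Step 1, \eqref{eq:taylor} and~\eqref{eq:factor}, the function $\Psi(\cdot;\varphi)$ is tame, and therefore so is $\Psi'(\cdot;\varphi)$. We claim that $G'_r$ is tame for every $r\le\rho$. Assume this for all smaller indices, and take $\varphi(x)=x^r$. Taylor's formula is then exact, so $\Psi'_r=\Psi'-\sum_{l<r}\Psi'_l$ is tame. In~\eqref{eq:factor} the factor multiplying $G'_r$ is $\E[Q'^{\tau+z-r}]$, which is holomorphic and positive on $(r,\infty)$. The claim follows.

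Now apply $\res$ to~\eqref{eq:taylor} in the two models. In the true model, only the terms $r=0$ and, if $\rho$ is an integer, $r=\rho$ contribute. The latter involves $\nu_{s_0}$, which is a multiple of $\nu'_{s_0}$. Dividing by $\res G_0$, we obtain constants $c_r$ such that
\begin{equation}
\label{eq:residue}
\nu_{s_1}(\varphi)=\sum_{0\le r\le\rho}c_r\,\nu'_{s_1-r}(\varphi^{(r)})\qquad\text{for all smooth }\varphi .
\end{equation}

\emph{Step 4: the derivative terms vanish.} Let $\varphi_u(x)=e^{-ux}$ and $H(u)=\nu_{s_0}(\varphi_u)$. For $s\ge s_0$ and any $n$, as $u\to\infty$,
\begin{equation}
\label{eq:compare}
\E[A^{s-s_0}]\,H(u)\le\nu_s(\varphi_u)\le\sqrt u\,H(u)+O(u^{-n}).
\end{equation}
For the lower bound, use $Q^s\ge A^{s-s_0}Q^{s_0}$ and Chebyshev's association inequality given $B$: both $A^{s-s_0}$ and $Q^{s_0}e^{-uB/Q}$ are nondecreasing in $A$. For the upper bound, split according to whether $Q^{s-s_0}\le\sqrt u$, and use that $Q$ has all moments. The same bounds hold for $W'$, where $H'$ is a constant multiple of $H$ by Step 2.

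We have $H(u)\ge\E[A^{s_0}e^{-1/A}]\,P(B\le1/u)$. Since $\E[B^{-L}]=\infty$, there is a sequence $u\to\infty$ along which $P(B\le1/u)\ge u^{-L-1}$. Along it, the remainders in~\eqref{eq:compare} are negligible for large $n$. Suppose that the largest $r$ with $c_r\neq0$ is positive, and take $\varphi=\varphi_u$ in~\eqref{eq:residue}. The term of index $r$ is at least a positive multiple of $u^rH(u)$ in absolute value. All other terms, including the left side, are $O(u^{r-1/2}H(u))$. This is a contradiction, so $\nu_{s_1}=c_0\nu'_{s_1}$.

\emph{Step 5: two reweightings determine $A$.} For $s\in\{s_0,s_1\}$ and $0<y<s_0$, integrating $x^y(1-x)^{s-y}$ against $\nu_s$ gives $M_A(s-y)M_B(y)$. Hence the ratio
\[
\frac{M_A(s_1-y)\,M_{A'}(s_0-y)}{M_A(s_0-y)\,M_{A'}(s_1-y)}
\]
does not depend on $y$. By analyticity, $\lambda_{A'}-\lambda_A$ is periodic on $(0,\infty)$, with period $\rho$. We finish as in the Bohr--Mollerup theorem \citep{artin1964}. If this periodic function were not constant, it would decrease by a fixed amount within every period. Since $\lambda_{A'}$ is nondecreasing, $\lambda_A$ would increase by at least that amount in every period, contradicting~\eqref{eq:growth}. So $\log M_A-\log M_{A'}$ is affine. It vanishes at zero, which gives $A\eqd\kappa A'$.
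\end{proof}

\subsection{The identified set}

\begin{theorem}
\label{thm:main}
Let $W$ be an intensity model whose scores have full reach. Assume at least one of the following:
\begin{enumerate}
\item[(i)] the number of types is smaller than $2^{\dim\Pi}$;
\item[(ii)] some intensity has finite negative moments of all orders;
\item[(iii)] the intensities are positive and some edge of $\Pi$ is regular.
\end{enumerate}
Then an intensity model $W'$ is equivalent to $W$ if and only if~\eqref{eq:orbit} holds. If $m=0$, the distribution of the scores therefore determines the distribution of $\pi(X)$, the counterfactual distribution $\theta$, and the conditional probabilities $P(J=j\mid S)$. If $m\neq0$, the set of counterfactual distributions compatible with the scores is
\begin{equation}
\label{eq:set}
\Theta=\big\{\theta+t\,\E[1/\Sigma]\ :\ t\in\Nul,\ t\ge-m\big\}.
\end{equation}
\end{theorem}
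\begin{proof}
We have seen that~\eqref{eq:orbit} implies equivalence. Let $W'$ be equivalent to $W$. We first rescale and shift $W'$ so that $W'_i\eqd W_i$ for one type $i$.

Suppose that some edge has infinite order. With $\kappa$ from Lemma~\ref{lem:edge}, replace $W'$ by $\kappa W'-(\kappa m'-m)$. This is an equivalent model with floors $m$, and it agrees with $W$ at both ends of the edge.

Suppose instead that all edges have finite order, so that all two-dimensional faces do too. For each type $l$ there is an edge that avoids $l$, and for this edge $w(S)\ge w(v_l)W_l/\Sigma$. By the Cauchy--Schwarz inequality, $W_l$ has an infinite negative moment. Thus (ii) fails.

Any face of dimension $n$ projects injectively on some $n$ coordinates. It has therefore at most $2^n$ vertices, with equality only if it is an affine cube. In particular, the two-dimensional faces are triangles or affine squares. If one is a triangle, then~\eqref{eq:ratios} and Lemma~\ref{lem:kotlarski}(b) identify one intensity up to scale. A polytope of dimension $n$ without triangular two-dimensional faces has at least $2^n$ vertices \citep{blind1990}, so this covers (i). In the remaining case (iii) holds, and the regular edge lies in a square face. By~\eqref{eq:ratios}, the intensities of $W'$ are positive. Lemma~\ref{lem:square} then identifies one intensity up to scale. In both cases we rescale $W'$.

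Now let $\{i,j\}$ be an edge with $W'_i\eqd W_i$. If its order is finite, then $\widetilde W'_i\eqd\widetilde W_i$, and~\eqref{eq:ratios} with Lemma~\ref{lem:kotlarski}(a) gives $W'_j\eqd W_j$. If its order is infinite, then we have arranged that $m'=m$, so the constant of Lemma~\ref{lem:edge} satisfies $(\kappa-1)m\in\Nul$. When $m\neq0$ this forces $\kappa=1$, because the coordinates of a vector in $\Nul$ sum to zero. When $m=0$, the relation $W_i\eqd\kappa W_i$ forces $\kappa=1$. Hence $W'_j\eqd W_j$ again. The graph of a polytope is connected, so all marginals agree, and $W'\eqd W$ by independence. Undoing the scale and shift gives~\eqref{eq:orbit}, where $t\ge-m$ because intensities are nonnegative.

If $m=0$, then $t\ge0$ and $\sum_jt_j=0$, so $t=0$. In general, the model~\eqref{eq:orbit} has type probabilities $(W+t)/\Sigma$, which gives~\eqref{eq:set}.
\end{proof}

We write $\Theta=\{\theta\}$ when $m=0$. If the intensities are functions of $X$, the shifted models have the same scores at every $x$, so no other aspect of the data can reduce $\Theta$.

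Condition (i) concerns the design only, and fails only when $\Pi$ is an affine cube. It holds for any number of treatments as soon as the outcome has three or more values. It also holds for a binary experiment with noncompliance, which has twelve signatures in dimension six. Condition (ii) holds if one intensity has a positive floor, or is inverse Gaussian, for example. Condition (iii) holds for gamma, Weibull and half-normal intensities, and is preserved by any modification of them away from zero.

In the binary design, $\Nul$ is spanned by $(1,-1,-1,1)$. The span of the uplift bounds is $\E[\min\{S_0,S_1,1-S_0,1-S_1\}]$ \citep{verhelst2022}. By~\eqref{eq:binary} and~\eqref{eq:set}, for each of $\alpha,\beta,\gamma,\delta$ the two spans are
\begin{equation}
\label{eq:spans}
\begin{aligned}
\Span_{\mathrm{UB}}&=\E\left[\frac{\min\{A,D\}+\min\{B,C\}}{\Sigma}\right],\\
\Span_{\Theta}&=\E\left[\frac{\min\{m_A,m_D\}+\min\{m_B,m_C\}}{\Sigma}\right].
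\end{aligned}
\end{equation}
The first vanishes only if, for almost every individual, the features determine one of the two outcomes. The second vanishes as soon as one intensity on each diagonal can approach zero.

\section{Identification with observational data}
\label{sec:observational}

\citet{tian2000} combine an experiment with observational data from the same population. Let $T$ be the treatment that an individual takes without intervention. The types are the eight values of $(T,Y_0,Y_1)$. The two data sets give $P(T=t\mid X)$ and $P(T=t,Y_t=1\mid X)$, and then $P(T\neq t,Y_t=1\mid X)$ by subtraction. Every score is thus available separately in the groups $T=0$ and $T=1$.

More generally, call a design \emph{split} if $\J$ is partitioned into two nonempty groups such that any affine function of the signatures remains affine when it is set to zero on one group. In such a design we need neither full reach nor conditions (i)--(iii). The proof recovers the scale from three independent sums, as in the location and scale problem of \citet{prokhorov1965}, and then uses the argument of \citet{rao1971}.

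\begin{theorem}
\label{thm:split}
In a split design, the conclusions of Theorem~\ref{thm:main} hold for every intensity model $W$ with positive intensities.
\end{theorem}
\begin{proof}
Let $W'$ be equivalent to $W$. There are at least three types, so one group contains two, and some coordinate of the signature divides that group into two nonempty parts. The total intensities of these parts and of the other group are independent, and their shares of $\Sigma$ are functions of $S$. They are therefore positive in both models. By Lemma~\ref{lem:kotlarski}(b), we can rescale $W'$ so that the three totals, and hence the two group totals, have the same distributions as under $W$.

Let $\bar v_j=(1,v_j)$ and $u\in(0,\infty)^{k+1}$. The sum of $(u\cdot\bar v_j)W_j$ over one group, divided by the total of the other group, is a function of $S$. By Lemma~\ref{lem:kotlarski}(a), this sum has the same distribution in both models. With $\psi_j(x)=\log\E[e^{-xW_j}]-\log\E[e^{-xW'_j}]$, we obtain
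\begin{equation}
\label{eq:ridge}
\sum_j\psi_j(u\cdot\bar v_j)=0\qquad\text{for all }u\in(0,\infty)^{k+1}.
\end{equation}
Fix $j$. No two of the vectors $\bar v_l$ are parallel, so for each $l\neq j$ there is a direction orthogonal to $\bar v_l$ but not to $\bar v_j$. Differentiating~\eqref{eq:ridge} once in each of these directions shows that $\psi_j$ is a polynomial. Moreover, $\psi_j(0)=0$, and $\psi_j(x)/x\to m'_j-m_j$ as $x\to\infty$. Hence $\psi_j(x)=t_jx$ with $t=m'-m$, which means $W'_j\eqd W_j+t_j$. Equation~\eqref{eq:ridge} then gives $t\in\Nul$.
\end{proof}

When the floors are zero, the distribution of $(T,Y_0,Y_1)$ is identified, and with it the probabilities of necessity and of sufficiency. This proof uses the tail condition of Definition~\ref{def:model} only through finite means. It therefore also covers log-normal intensities, that is, independent Gaussian utilities.

\section{Point estimate of counterfactual probabilities}
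\label{sec:estimate}

The limits used in the proofs do not have to be computed. It is enough to fit the distribution of the scores. For $L>0$, let $\mathcal K_L$ be the set of intensity models such that $\E[\exp(W_j^{1/L})]\le L$ for all $j$ and $\E[\max\{0,-\log\Sigma\}]\le L$. The estimator is defined as follows:
\begin{enumerate}
\item Train an uplift model $\widehat S$, and let $\hat\mu$ be the empirical distribution of its predictions on $N$ independent test individuals.
\item Find $\widehat W\in\mathcal K_L$ whose score distribution is closest to $\hat\mu$ in the Wasserstein distance $d_1$.
\item Return the counterfactual distribution $\hat\theta$ of $\widehat W$.
\end{enumerate}

\begin{theorem}
\label{thm:estimate}
Let the population follow a model $W\in\mathcal K_L$ that satisfies the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:split}. Suppose that $N\to\infty$ and that the mean absolute error of $\widehat S$ on the test individuals tends to zero in probability. Then the distance from $\hat\theta$ to $\Theta$ tends to zero in probability. In particular, $\hat\theta$ is consistent when $m=0$.
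\end{theorem}
\begin{proof}
The distributions in $\mathcal K_L$ are tight, the two constraints are lower semicontinuous, and weak limits of product measures are product measures. So $\mathcal K_L$ is compact. Since $\Sigma>0$ almost surely in all its models, the score distribution and the counterfactual distribution are continuous on it. In particular, $\widehat W$ exists.

Let $\mu$ be the true score distribution. For every $\varepsilon>0$ there is $r>0$ such that any model in $\mathcal K_L$ with score distribution within $r$ of $\mu$ has its counterfactual distribution within $\varepsilon$ of $\Theta$. Otherwise, a subsequence of counterexamples would converge to a model equivalent to $W$ with counterfactual distribution outside $\Theta$.

The score distribution of $\widehat W$ is within $2d_1(\hat\mu,\mu)$ of $\mu$. Finally, $d_1(\hat\mu,\mu)$ is at most the mean absolute error of $\widehat S$ plus the distance between $\mu$ and the empirical distribution of the true scores. Both terms tend to zero in probability.
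\end{proof}

\section{Assessment in the Dirichlet model}
\label{sec:dirichlet}

\subsection{Results}

Let the type probabilities in the binary design follow $\Dir(a,b,c,d)$, as in the simulations of \citet{verhelst2022}. The gamma intensities have floor zero and satisfy (iii). By Theorem~\ref{thm:main}, every intensity model with the same bivariate beta distribution of scores consists of gamma variables with shapes $a,b,c,d$ and a common scale. An analyst who assumes only Definition~\ref{def:model} thus recovers the true counterfactual distribution, for all values of the parameters.

Table~\ref{tab:example} gives exact values for $\Dir(2,1,1,2)$. Since $W/\Sigma$ is independent of $\Sigma$ and $\E[\Sigma]=6$, the uplift bounds on $\beta$ are $\E[\max\{B-C,0\}]/6=1/12$ and $\E[B+\min\{A,D\}]/6=3/8$. The estimator based on conditional independence converges to $\E[S_0(1-S_1)]=1/4-1/84=5/21$.

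\begin{table}[ht]
\centering
\caption{Population values for $\beta$ under $\Dir(2,1,1,2)$. The true value is $1/6$.}\label{tab:example}
\begin{tabular}{lc}
\toprule
Fr\'echet bounds & $[0,\ 0.500]$ \\
Uplift bounds & $[0.083,\ 0.375]$ \\
Estimator based on conditional independence & $0.238$ \\
Identified set over all intensity models & $\{0.167\}$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion}

Large Dirichlet parameters describe features that carry little information. They do not prevent identification, but they limit the speed of estimation. For $0<t\le1$, consider the intensity model
\[
\big(A+t,\ \max\{B-t,0\},\ \max\{C-t,0\},\ D+t\big).
\]
Its scores equal those of $W$ unless $\min\{B,C\}<t$, an event of probability $O(t^{\min\{b,c\}})$. Its total intensity is at least $\Sigma$, so its value of $\beta$ is smaller by at least $t\,\E[1/\Sigma;B\ge1]$. Hence even $N$ exact pairs of scores cannot resolve $\beta$ more finely than a constant times $N^{-1/\min\{b,c\}}$.

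The intensity model can also be refuted by data. By~\eqref{eq:binary}, the uplift $S_0-S_1$ has the sign of $B-C$, and $S_0+S_1-1$ has the sign of $D-A$. These two observable signs must be independent. If the model is more plausible within known customer segments than in the whole population, the theorems apply to each segment separately.

\section{Conclusion}
\label{sec:conclusion}

We have shown that the distribution of uplift scores identifies the counterfactual distribution when the response types have independent intensities that can approach zero. When the intensities have positive floors, we have described exactly what remains unknown. The results apply to any finite number of treatments and outcome values, and they require no parametric family.

They have several limitations. Independence of the intensities is a substantive assumption, and passing a test of its implications does not establish it. Outside split designs, the proof needs light tails and scores that approach every vertex, and it draws its information from regions where data may be scarce. When $\Pi$ is a cube, which includes the binary design, we do not settle the models that satisfy neither (ii) nor (iii). Four intensities uniform on $[0,1]$ are an example, and we know of no counterexample among such models. Finally, Theorem~\ref{thm:estimate} gives no rate, its optimization problem is not convex, and we have not evaluated it on data. Finding the optimal rate, and an efficient algorithm that attains it, is the natural next step.

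\end{document}
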